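# Some Polytopes Whose Shortest Descriptions Are Nonlinear

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a polytope $P$ be exactly the projection of the solution set of inequalities $f_1(z)\le 0,\dots,f_m(z)\le 0$, where the $f_i$ are faithfully convex. We ask how much smaller $m$ can be than when the $f_i$ must be affine.

It can be exponentially smaller. For each $k$ we exhibit a polygon, with irrational vertices, which is described in $2k+4$ variables by $4k+6$ rational linear inequalities and the single inequality $w_1^2+w_2^2\le 1$. Every exact linear description, even with arbitrary real coefficients and extra variables, needs at least $c\,2^{k/2}/k$ inequalities. In particular, the linear and semidefinite extension complexities of a polytope can differ exponentially.

The saving is never more than exponential. Differentiable constraints save nothing if every two facets meet. For rational data and rational vertices, one convex quadratic constraint can be replaced by linear ones whose number is polynomial in the length of the data.

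## 1. Introduction

A finite convex function is *faithfully convex* if, whenever it is affine on a segment, it is affine on the whole line through that segment. Rockafellar [16] showed that programs with differentiable, faithfully convex data behave much like linear programs. When feasible they have no duality gap, and their duals have essentially linear constraints. The class includes geometric, $\ell^p$ and quadratically constrained programs, and every convex program with analytic data.

The last example in [16] brings a problem into this class by adding a variable and by replacing three constraints with one. This suggests trying the same devices on a problem which is already linear. Can a polytope be described exactly by fewer faithfully convex constraints than linear ones, extra variables being allowed in both cases?

Our main result, Theorem 3, is that a single disk can give an exponential saving. We construct a polygon with about $2N$ sides from a disk and $O(\log N)$ linear inequalities. Without the disk, at least a constant times $\sqrt N/\log N$ inequalities are needed.

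A disk is a $2\times2$ semidefinite constraint, so this also answers the question of whether polytopes can have an exponential gap between linear and semidefinite extension complexity; see [6, §9] and the survey [7]. Such gaps were known between the nonnegative and semidefinite ranks of matrices which are not slack matrices of polytopes [10, 19]. For polytopes, the largest gap we know of is the polynomial one of Fawzi, Saunderson and Parrilo [8]. Our polygons have irrational vertices, and we do not settle the question for rational polytopes. Exactness also matters, since a disk has very short approximate linear descriptions [1].

Fiorini, Rothvoß and Tiwary [11] proved that a generic $N$-gon needs at least $\sqrt{2N}$ linear inequalities, by counting algebraically independent parameters. That count cannot give our separation, because a short quadratic description also has few parameters. We count linearly independent products instead. This is the method of Shoup and Smolensky [20] in algebraic complexity, which Lokam [14] applied to square roots of primes. Our short linear systems use the folding idea of Ben-Tal and Nemirovski [1], developed further in [12, 13].

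Section 2 derives limits on the saving from Lagrange multipliers. Section 3 concerns linear descriptions, and §4 contains the polygons. In §5 we show that their irrationality is necessary, that every $N$-gon can be described by $O(\log N)$ convex polynomial inequalities, and that dropping differentiability leads to the rectangle covering number of Yannakakis [21].

## 2. Representations and their multipliers

Throughout, $P\subset R^n$ is a polytope with nonempty interior. A *representation of size $m$* is an expression

$$P=\pi(S),\qquad S=\{z\in R^d\mid f_i(z)\le0,\ i=1,\dots,m\},\tag{2.1}$$

where $\pi$ is affine and the $f_i$ are faithfully convex. Linear equations may be added without being counted, since they can be eliminated.

Let $\mathrm{fc}(P)$ be the least size of a representation. Let $\mathrm{sc}(P)$ be the least size with differentiable $f_i$, and $\mathrm{xc}(P)$ the least size with affine $f_i$. The last is the usual extension complexity, and $\mathrm{fc}\le\mathrm{sc}\le\mathrm{xc}$.

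Let $L_i$ be the constancy space of $f_i$, that is, the set of $e$ with $f_i(z+te)=f_i(z)$ for all $z$ and $t$. If $f_i$ is constant on a segment, it is constant on the whole line, and then on every parallel line [15, Cor. 8.6.1]. Thus *a convex set on which $f_i$ is constant lies in a translate of $L_i$.*

For each facet $F$, let $s_F$ be a nonzero affine function which is nonnegative on $P$ and vanishes on $F$. Put $S_F=S\cap\pi^{-1}(F)$, and let $I(F)$ consist of the $i$ for which $f_i$ vanishes throughout $S_F$. By averaging, some $\bar z\in S_F$ has $f_i(\bar z)<0$ for all $i\notin I(F)$. Then

$$\operatorname{aff}S_F=\bar z+\bigcap_{i\in I(F)}L_i.\tag{2.2}$$

The inclusion from left to right follows from the preceding paragraph. Conversely, if $e$ is a small vector in the intersection, both $\bar z\pm e$ belong to $S$. They then belong to $S_F$, since $s_F\circ\pi$ is nonnegative at both and zero at their midpoint.

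Call the representation *regular* if each nonaffine $f_i$ is negative somewhere on $S$. A constraint which vanishes throughout $S$ can be replaced by the equations of the translate of $L_i$ containing $S$. Hence regularity can be arranged without increasing either the size or the number of nonaffine constraints.

In a regular representation, the problem of minimizing $s_F\circ\pi$ over $S$ has a Kuhn–Tucker vector [15, Theorem 28.2]. Thus there are $y_{Fi}\ge0$ with

$$s_F(\pi z)+\sum_i y_{Fi}f_i(z)\ge0\quad\text{for all }z\in R^d.\tag{2.3}$$

In particular, $y_{Fi}>0$ implies $i\in I(F)$, and equality holds in (2.3) on $S_F$. If the $f_i$ are differentiable, the gradient of the left side vanishes at every $\bar z\in S_F$, so that

$$s_F(\pi z)=-\sum_i y_{Fi}\,\nabla f_i(\bar z)\cdot(z-\bar z)\quad\text{for all }z.\tag{2.4}$$

Part (b) below uses this identity as in the method of outer approximation [4].

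**Theorem 1.** *Let $P$ have a representation of size $m$.*

(a) *$P$ has at most $2^{m+1}$ facets. Hence $\mathrm{xc}(P)\le2^{m+1}$.*

(b) *Suppose that the $f_i$ are differentiable and that $m'$ of them are nonaffine. If $\alpha$ is the greatest number of pairwise disjoint facets of $P$, then*

$$\mathrm{xc}(P)\le m+(\alpha-1)m'.$$

*In particular, $\mathrm{sc}(P)=\mathrm{xc}(P)$ if every two facets meet.*

*Proof.* By (2.2), the set $I(F)$ determines the hyperplane of $F$ up to translation. At most two facets are parallel to a given hyperplane, which proves (a).

For (b), make the representation regular. Whenever $y_{Fi}>0$, consider the inequality

$$\nabla f_i(\bar z)\cdot(z-\bar z)\le0,\qquad \bar z\in S_F.\tag{2.5}$$

It holds on $S$, because $f_i(\bar z)=0$. It does not depend on the choice of $\bar z$, because $S_F$ lies in a translate of $L_i$. By (2.4), the inequalities (2.5) together imply $\pi z\in P$. They therefore form a linear representation.

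If $F$ and $F'$ meet, so do $S_F$ and $S_{F'}$. If also $y_{Fi},y_{F'i}>0$, the two facets give the same inequality (2.5). Thus each $i$ contributes at most $\alpha$ distinct inequalities, and an affine $f_i$ contributes at most one. ∎

## 3. The nature of linear representations

The coefficients of a linear representation may be arbitrary real numbers. Nevertheless, a short representation restricts the arithmetic of the optimal values.

**Theorem 2.** *Let $a_1,\dots,a_K$ be rational vectors, and put $b_j=\max\{a_j\cdot x\mid x\in P\}$. Suppose that the $2^K$ products $\prod_{j\in J}b_j$, $J\subset\{1,\dots,K\}$, are linearly independent over the rationals. Then $s=\mathrm{xc}(P)$ satisfies*

$$s(s+1)\ge K/\log_2(K+1).\tag{3.1}$$

*Proof.* Let $P=\pi(S)$, where $S=\{z\in R^d\mid Az\le\beta\}$ and $A$ has $s$ rows. Since $P$ is bounded, $\pi$ is constant along the kernel of $A$. Restricting to a complement of the kernel, we may assume that $A$ has rank $d\le s$. After an affine change of variables, $\pi$ is the projection on the first $n$ coordinates. Let $\theta$ be the list of the $s(d+1)$ entries of $A$ and $\beta$.

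Each maximum $b_j$ is attained at a vertex of $S$, which solves a nonsingular system of $d$ of the equations $Az=\beta$. Cramer's rule gives

$$b_j=p_j(\theta)/q_j(\theta),\qquad q_j(\theta)\ne0,$$

where $p_j$ and $q_j$ are polynomials with rational coefficients, of degree at most one in each variable.

The $2^K$ polynomials

$$\prod_{j\in J}p_j\prod_{j\notin J}q_j$$

are linearly independent over the rationals, since their values at $\theta$ are the given products multiplied by $\prod_jq_j(\theta)$. They have degree at most $K$ in each variable. Hence $2^K\le(K+1)^{s(d+1)}\le(K+1)^{s(s+1)}$. ∎

On the other hand, a short linear system can imply very many rational tangent inequalities of a parabola. We need two forms of this fact. Put

$$T_N(x)=\max_{j=0,\dots,N}(2jx-j^2)=x^2-\operatorname{dist}(x,\{0,\dots,N\})^2.\tag{3.2}$$

**Lemma 1.** *For $N=2^k$, the condition $y\ge T_N(x)$ can be expressed with $k$ extra variables by $2k+2$ linear inequalities, with integer coefficients of $O(k)$ bits.*

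*Proof.* For $N=1$ there are two inequalities. For $N\ge2$, the second expression in (3.2) gives

$$T_N(x)=Nx-N^2/4+T_{N/2}(|x-N/2|).$$

Since $T_{N/2}$ is nondecreasing, $y\ge T_N(x)$ holds if and only if some $u$ satisfies

$$u\ge\pm(x-N/2),\qquad y-Nx+N^2/4\ge T_{N/2}(u).$$

Induction completes the proof. ∎

**Lemma 2.** *For each integer $H\ge1$ there is a set $E\subset R^2$, the projection of a polyhedron with $O(H^2)$ inequalities, with the following properties. It contains every $(\tau,t)$ with $t\ge\tau^2$. Each of its points satisfies $t\ge2c\tau-c^2$ for every rational $c$ whose numerator and denominator have absolute value at most $2^H$.*

*Proof.* Consider cones $C$ of symmetric $2\times2$ matrices which contain all positive semidefinite matrices. Call $v\in R^2$ *valid* for $C$ if $v^TXv\ge0$ for all $X\in C$.

Given a basis $e,e'$ of $R^2$, let $C'$ consist of the $X$ for which some $Y\in C$ satisfies

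$$e^TYe=e^TXe,\qquad e'^TYe'=e'^TXe',\qquad e^TYe'\le-|e^TXe'|.$$

This costs two inequalities. The cone $C'$ again contains the positive semidefinite matrices, since one may change the sign of their off-diagonal entry in this basis. Define the *fold* of $v=\xi e+\eta e'$ to be $\hat v=|\xi|e+|\eta|e'$. Then $v^TXv\ge\hat v^TY\hat v$. Thus $v$ is valid for $C'$ whenever $\hat v$ is valid for $C$.

Identify the line through $(c,1)$ with $c$, and the line through $(1,0)$ with $\infty$. We use three kinds of fold, each of which fixes $\infty$:

- The basis $(0,1),(1,0)$ gives $c\mapsto|c|$.
- The basis $(2^{i-1},1),(-1,0)$ gives $c\mapsto\min(c,2^i-c)$.
- The basis $(1,1),(1,-1)$ sends $c$ to $1/c$ if $|c|<1$, and fixes $c$ otherwise.

Apply the first fold once. Then perform $H+1$ rounds, each consisting of the second fold for $i=H,H-1,\dots,0$, followed by the third.

Within a round, a fraction in $[0,2^H]$ is brought into $[0,\frac12]$ with the same denominator, and then inverted. It becomes either $\infty$ or a fraction in $[0,2^H]$ with at most half the denominator. Hence this fixed sequence of $O(H^2)$ folds sends every $c$ in the statement to $\infty$.

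Start with the cone $\{X\mid X_{11}\ge0\}$, for which $(1,0)$ is valid, and apply the construction for these folds in reverse order. All the required vectors $(c,1)$ are valid for the resulting cone $C$. Take

$$E=\left\{(\tau,t)\ \middle|\ \begin{pmatrix}1&-\tau\\-\tau&t\end{pmatrix}\in C\right\}.\qquad ∎$$

## 4. Examples

**Example 1.** (A polygon described with one disk.) Adding a disk to a rational polygon moves its edges by amounts involving square roots, and it rounds the corners. We cut off the rounded parts with a second rational polygon.

Let $k\ge1$, $N=2^k$ and $\varepsilon=1/(12N)$. Let $\Delta$ be the closed unit disk, and put

$$Q=\{(x,y)\mid y\ge T_N(x)\},\qquad Q'=\{(x,y)\mid y\ge x-\tfrac14+T_N(x-\tfrac12)\},$$

$$P_k=(Q+\varepsilon\Delta)\cap Q'\cap\{x\ge0,\ y\le N^2\}.\tag{4.1}$$

**Theorem 3.** *The set $P_k$ is a polygon with at most $2^{k+1}+4$ sides. It has a representation in $2k+4$ variables consisting of the inequality $w_1^2+w_2^2\le1$ and $4k+6$ linear inequalities with rational coefficients of $O(k)$ bits. However,*

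$$\mathrm{xc}(P_k)\ge c\,2^{k/2}/k$$

*for an absolute constant $c>0$.*

*Proof.* Apply Lemma 1 to the conditions $(x-\varepsilon w_1,y-\varepsilon w_2)\in Q$ and $(x,y)\in Q'$. With the disk and the last two inequalities of (4.1), this gives the representation.

Put $r(\mu)=\sqrt{1+\mu^2}$. We claim that $P_k$ is the polygon defined by $x\ge0$, $y\le N^2$ and, for $j=0,\dots,N$,

$$2jx-y\le j^2+\varepsilon r(2j),\tag{4.2}$$

$$(2j+1)x-y\le(j+\tfrac12)^2.\tag{4.3}$$

The inequalities (4.3) define $Q'$. Let $\sigma(\mu)=\max\{\mu x-y\mid(x,y)\in Q\}$ for $0\le\mu\le2N$. This function interpolates linearly between the values $\sigma(2j)=j^2$, so $\sigma(2j+1)=(j+\frac12)^2+\frac14$. The closed convex set $Q+\varepsilon\Delta$ is defined by

$$\mu x-y\le\sigma(\mu)+\varepsilon r(\mu),\qquad0\le\mu\le2N.\tag{4.4}$$

These inequalities include (4.2), and we must show that (4.2) and (4.3) imply all of them.

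Write $\mu=(1-\tau)\mu_0+\tau\mu_1$, where $0\le\tau\le1$ and $\mu_0,\mu_1$ are adjacent integers in $[0,2N]$, with $\mu_0$ even. Combining the inequalities with slopes $\mu_0$ and $\mu_1$ gives

$$\begin{aligned}\mu x-y&\le\sigma(\mu)+(1-\tau)\varepsilon r(\mu_0)-\tau/4\\&\le\sigma(\mu)+\varepsilon\,(r(\mu_0)-\tau)\\&\le\sigma(\mu)+\varepsilon r(\mu),\end{aligned}$$

since $\varepsilon\le\frac14$ and $r$ has Lipschitz constant one. This proves the claim.

For $1\le j\le N$ we have $\varepsilon r(2j)<\frac14$. At $x=j$, each inequality in (4.2) and (4.3), other than the $j$th in (4.2), bounds $y$ below by a number not exceeding $j^2-\frac14$. Hence $(j,\,j^2-\varepsilon r(2j))$ belongs to $P_k$, and

$$b_j:=\max\{2jx-y\mid(x,y)\in P_k\}=j^2+\varepsilon\sqrt{4j^2+1}.\tag{4.5}$$

Let $p\le2N+1$ be a prime congruent to $1$ modulo $4$. The congruence $t^2\equiv-1\pmod p$ has two roots in $(0,p)$. Their sum is $p$, so one is even; call it $2j(p)$. Then $1\le j(p)\le N$, and $D_p=4j(p)^2+1$ is a multiple of $p$ smaller than $p^2$. Thus $p$ is the largest prime factor of $D_p$, and it occurs exactly once.

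It follows that no product of $D_p$ over a nonempty set of these primes is a square, since the largest prime in the set occurs exactly once. Products over different sets therefore have different squarefree parts. Square roots of distinct squarefree positive integers are linearly independent over the rationals [2]. If $K$ is the number of these primes, the $2^K$ products of the $\sqrt{D_p}$ are consequently independent.

By (4.5), the products of the $b_{j(p)}$ are obtained from them by a triangular rational matrix with nonzero diagonal. They too are independent, and Theorem 2 applies. The prime number theorem for arithmetic progressions [3] gives $K\sim N/\log N$, so (3.1) yields $\mathrm{xc}(P_k)\ge c\sqrt N/k$. ∎

**Corollary.** *The polygon $P_k$ is the projection of the solution set of a linear matrix inequality of order $4k+8$, while its linear extension complexity is $2^{\Omega(k)}$.*

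*Proof.* Place the linear inequalities on the diagonal, together with the block $\begin{pmatrix}1+w_1&w_2\\w_2&1-w_1\end{pmatrix}$. ∎

By Theorem 1(a), the gap in Theorem 3 is the largest possible for faithfully convex constraints, apart from the constant in the exponent.

**Example 2.** (A pyramid.) Let $\hat P_k=\{(\lambda x,\lambda y,\lambda)\mid(x,y)\in P_k,\ 0\le\lambda\le1\}$. Every two facets of this pyramid meet, and its base is a copy of $P_k$. Theorems 1 and 3 give

$$\mathrm{sc}(\hat P_k)=\mathrm{xc}(\hat P_k)\ge c\,2^{k/2}/k.$$

Yet homogenizing Example 1 describes $\hat P_k$ by $4k+7$ linear inequalities and the cone constraint $|w|\le\lambda$. The solutions with $\lambda=0$ project to the origin, because $P_k$ is bounded. Thus one second-order cone can do the work of exponentially many differentiable, faithfully convex constraints, even for a three-dimensional polytope.

**Example 3.** (Matchings.) Let $P$ be the matching polytope of the complete graph on $h\ge4$ nodes, with $h$ even. By Edmonds [5], each facet consists of the convex combinations of the matchings which avoid a given edge, cover a given node, or match all but one node of a given odd set within that set.

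Any two of these conditions can be met at once. For odd sets $U,U'$, take maximum matchings inside $U\cap U'$, $U\setminus U'$ and $U'\setminus U$. For an odd set and a node outside it, match that node to the one left over. The other cases are immediate.

Hence $\mathrm{sc}(P)=\mathrm{xc}(P)$, which is $2^{\Omega(h)}$ by the theorem of Rothvoss [17]. In particular, this lower bound holds for all representations by analytic convex inequalities, whatever the number of variables.

## 5. Relationships between linear and nonlinear representations

We first show that Theorem 3 could not hold for polygons with rational vertices.

**Theorem 4.** *Suppose that (2.1) consists of linear inequalities and one convex quadratic inequality, and that these and $\pi$ have rational coefficients of total binary length $\Lambda$. If the vertices of $P$ are rational, then $\mathrm{xc}(P)$ is bounded by a fixed polynomial in $\Lambda$.*

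*Proof.* Call rational data *short* if their length is bounded by a fixed polynomial in $\Lambda$. Gaussian elimination preserves shortness, and a solvable short linear system has a short solution [18, Chapter 3]. We may therefore write the quadratic function with short coefficients as

$$q=\ell_0+\sum_{l\ge1}\gamma_l\ell_l^2,\qquad\gamma_l>0,$$

where $\ell_0$ is affine and the other $\ell_l$, at most $d$ in number, are linear. If $q$ vanishes throughout $S$, it can be replaced by equations. We may thus assume that the representation is regular.

Let $F$ be a facet for which the multiplier $\lambda$ of $q$ in (2.3) is positive, and let $\bar z\in S_F$. We claim that the numbers $\ell_l(\bar z)$, $l\ge1$, are short rationals.

The constancy spaces of all the constraints have short equations. By (2.2), we can scale $s_F(x)=b-a\cdot x$ so that $a$ is short. The number $b$ is then rational, because the vertices are. Let $M$ be the affine set on which the linear constraints with positive multipliers hold as equations. By (2.3),

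$$\lambda q(z)\ge a\cdot\pi z-b\quad\text{on }M.\tag{5.1}$$

Put $M_t=\{z\in M\mid a\cdot\pi z=t\}$. Then $\bar z$ minimizes $q$ on $M_b$, with value zero.

If $a\cdot\pi z$ is constant on $M$, then $M_b=M$, and the linear optimality conditions give a short minimizer. Otherwise, (5.1) shows that $q$ is bounded below on every $M_t$, so it attains its minimum there. The optimality conditions form a short linear system whose right side is affine in $t$. Hence there are short $z_0,z_1$ such that $z_t=(1-t)z_0+tz_1$ is a minimizer for every $t$. The polynomial $q(z_t)$ has short coefficients and is not identically zero, by (5.1). Its rational root $b$ is therefore short, and so is $z_b$.

In either case $q$ has a short minimizer on $M_b$. Since squares are strictly convex, all minimizers give the same values to the $\ell_l$, $l\ge1$. This proves the claim.

Choose $H$, polynomial in $\Lambda$, so that Lemma 2 covers all these numbers for all facets. Replace $q(z)\le0$ by

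$$\ell_0(z)+\sum_{l\ge1}\gamma_lt_l\le0,\qquad(\ell_l(z),t_l)\in E\quad(l\ge1).$$

Every point of $S$ remains feasible, with $t_l=\ell_l(z)^2$. The new constraints imply $\nabla q(\bar z)\cdot(z-\bar z)\le0$ for each $\bar z$ considered above. By (2.4), the projection is still $P$. ∎

If the degree and the number of variables are unrestricted, a logarithmic number of constraints suffices for every polygon. The next result complements Theorem 1(b).

**Theorem 5.** *Suppose that the $N$ facets of $P$ can be divided into $\chi$ classes, each consisting of pairwise disjoint facets. Then $P$ has a representation by linear equations and at most $2\chi\lceil\log_2N\rceil$ separable convex polynomial inequalities. In particular, every $N$-gon satisfies*

$$\log_2N-1\le\mathrm{fc}(P)\le\mathrm{sc}(P)\le6\lceil\log_2N\rceil.$$

*Proof.* Label the facets by distinct binary words of length $t=\lceil\log_2N\rceil$. A *block* consists of the facets in a given class which have a given digit in a given place. Blocks are indexed by these three choices, so there are $2\chi t$ of them, and each facet belongs to $t$.

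Choose $\varepsilon,R>0$ so that every positive value of an $s_F$ at a vertex lies in $[t\varepsilon,R]$. For an even integer $p\ge2$, put

$$\psi(\tau)=\delta\,[(1+u)^p-1-pu],\qquad u=(\varepsilon-\tau)/R,$$

where $\delta$ is determined by $\psi(0)=1$. This is a nonnegative convex polynomial with $\psi(\varepsilon)=0$, and so $\psi(\tau)>1$ for $\tau<0$. On $[\varepsilon,R]$ it is at most $\delta p$. Since $\delta$ decreases exponentially with $p$, we can arrange that $\delta p\le1/N$.

Introduce variables $z_{BF}$ for each block $B$ and each $F\in B$, and impose

$$s_F(x)=\sum_{B\ni F}z_{BF}\quad\text{for each }F,\qquad\sum_{F\in B}\psi(z_{BF})\le1\quad\text{for each }B.\tag{5.2}$$

These conditions force $z\ge0$, and hence $x\in P$.

By convexity, it remains to satisfy (5.2) when $x$ is a vertex $v$. We treat each class separately. At most one facet $F_0$ in the class contains $v$; set its variables equal to zero. For any other $F$ in the class, choose a block $B(F)$ which contains $F$ but not $F_0$. If there is no $F_0$, any block containing $F$ will do. Set

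$$z_{B(F)F}=s_F(v)-(t-1)\varepsilon,\qquad z_{BF}=\varepsilon\quad\text{for }B\ne B(F).$$

The equations hold. The sum in the inequality equals one for a block containing $F_0$, and it is at most $N\delta p\le1$ for any other block.

For a polygon we can take $\chi\le3$. The lower bound is Theorem 1(a). ∎

Finally, we determine the effect of dropping differentiability. A *rectangle* is a product $V\times\mathcal F$ of a set of vertices and a set of facets, such that no vertex in $V$ lies on a facet in $\mathcal F$. Let $\mathrm{rc}(P)$ be the least number of rectangles covering all pairs $(v,F)$ with $v\notin F$. This is a standard lower bound for $\mathrm{xc}(P)$ [9, 21].

**Theorem 6.** *One always has $\mathrm{fc}(P)\le\mathrm{rc}(P)$. If every two facets of $P$ meet, then*

$$\mathrm{fc}(P)=\mathrm{rc}(P),\qquad\mathrm{sc}(P)=\mathrm{xc}(P).$$

*Proof.* Given a covering by nonempty rectangles $V_i\times\mathcal F_i$, introduce vectors $z_i=(z_{iF})_{F\in\mathcal F_i}$. For $\varepsilon>0$, impose

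$$s_F(x)=\sum_{i:\,F\in\mathcal F_i}z_{iF},\qquad\varepsilon|z_i|^2-\min_{F\in\mathcal F_i}z_{iF}\le0.$$

The $i$th inequality involves a strictly convex function of $z_i$ alone, so it is faithfully convex. It forces $z_i\ge0$, and hence $x\in P$.

For a vertex $v$, take $z_i=0$ if $v\notin V_i$. Otherwise take $z_{iF}=s_F(v)/\nu(v,F)>0$, where $\nu(v,F)$ is the number of rectangles containing $(v,F)$. For small $\varepsilon$, these finitely many points are feasible. Thus $\mathrm{fc}\le\mathrm{rc}$.

Now suppose that every two facets meet, and take a regular representation of size $m$. Put $\mathcal F_i=\{F\mid y_{Fi}>0\}$, and disregard the $i$ for which this set is empty. The sets $S_F$, $F\in\mathcal F_i$, meet pairwise, and each lies in a translate of $L_i$. They therefore all lie in the same translate $Z_i$.

Choose $z_v\in S$ above each vertex $v$, and put $V_i=\{v\mid z_v\notin Z_i\}$. Then $V_i\times\mathcal F_i$ is a rectangle.

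Suppose that $(v,F)$ belongs to none of these rectangles, and take $\bar z\in S_F$. Then $z_v-\bar z\in L_i$ whenever $y_{Fi}>0$. At $\bar z+t(z_v-\bar z)$, inequality (2.3) reads $t\,s_F(v)\ge0$. This holds for every real $t$, so $v\in F$. The rectangles therefore form a covering, and $\mathrm{rc}(P)\le m$. The last equality in the theorem is Theorem 1(b). ∎

**Remark 1.** The matching polytope has $\mathrm{rc}(P)=O(h^4)$, by an observation of Yannakakis [21]. An odd-set inequality is strict exactly when at least two nodes of the set are not matched within it, and a rectangle is specified by two such nodes and their partners, if any. There are only $O(h^2)$ other facets. Thus $O(h^4)$ faithfully convex inequalities describe the matching polytope, although our construction uses exponentially many variables. By Example 3, requiring differentiability raises the number of inequalities to $2^{\Omega(h)}$.

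**Remark 2.** The proof of Theorem 4 uses the fact that there is only one quadratic constraint. We do not know whether several rational convex quadratic constraints can give a saving, superpolynomial in the length of the data, for a polytope with rational vertices.
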